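# Reducing large-scale generalized linear longitudinal data with grouped factor structures to linear Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that generalized linear longitudinal data with heterogeneous slopes and grouped factors can be transformed, without knowledge of the parameters, into data from the linear Gaussian model with the same slopes, factors, loadings and groups. The error of the transformation tends to zero in total variation. We assume independent outcomes with a known link, bounded numbers of regressors and factors, bounded parameters and leverages, and $T\le N\le T^{\zeta}$ for some fixed $\zeta$. Regressors that differ across units must have an idiosyncratic component. The factors may have any strength, and the groups need not be separated. The Gaussian errors have variance of order $\log N$, and for the logit link no smaller order is possible. Conversely, Gaussian data with a small constant variance can be transformed into the binary panel. Under additional conditions, we derive a Swamy-type test that allows $N\gg T^2$ and weak factors, and procedures that detect and recover weakly separated groups.

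**Keywords:** Clustering; Comparison of experiments; Generalized linear models; Incidental parameters; Weak factors.

## 1 Introduction

Latent groups and latent factors are two standard descriptions of unobserved heterogeneity in longitudinal data. For linear models, both have a well-developed theory (Bai (2009), Bonhomme and Manresa (2015), Su et al. (2016)), as does their combination (Ando and Bai (2016, 2017)). Many large panels, however, record choices, counts or rates.

Ando and Bai (2022) extended the grouped factor model to exponential families. They stressed that this extension requires new algorithms and new proofs. Their distribution theory and slope homogeneity test assume strong factors and $\sqrt N/T\to0$, where $N$ is the number of units and $T$ the number of periods. Other work on nonlinear factor models also treats one inferential problem at a time. Examples include bias correction (Chen et al. (2021), Xu et al. (2026)), selection of the number of factors (Chen and Li (2022)) and inference with missing data (Huang and Gu (2026)). Bonhomme et al. (2026) allow $N$ to be any power of $T$ for low-dimensional targets in likelihood models, given sufficiently accurate preliminary estimates.

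This paper asks whether the extension from linear to generalized linear models can be made once, for all problems together. We construct a randomized transformation whose output is asymptotically indistinguishable from a linear Gaussian panel with the same parameters. Any estimator, test or clustering rule for the linear model can be applied to this output and keeps its error probabilities.

There are three obstacles. First, transforming one observation at a time leaves an error that is quadratic in the error of a preliminary estimate. This calls for accuracy of about $(NT)^{-1/4}$, whereas unit-specific coefficients are known only to within $T^{-1/2}$. Second, the factors are unobserved, and their estimates suffer from incidental parameter bias. Third, some factors, and some differences between groups, may be too weak to estimate. They must nevertheless appear correctly in the output.

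The comparison of models by randomization is due to Le Cam (1964). From Nussbaum (1996) and Grama and Nussbaum (1998) we borrow the use of a preliminary estimate and the conversion of a split sample one part at a time. Grama and Nussbaum treat a smooth regression function and obtain a Gaussian model on the variance-stabilized scale, on which a factor structure would no longer be linear. Ma and Wu (2015) and Brennan et al. (2018) convert binary matrices whose entries have two possible distributions into Gaussian matrices, at a logarithmic cost. Lou et al. (2025) obtain transformations by modifying signed kernels, as we also do. Lesieur et al. (2015) describe a universality property of low-rank estimation when every entry of the signal tends to zero. We know of no earlier reduction for an unknown factor structure whose entries are of order one.

Under Assumptions A–E of Section 4, which make precise the restrictions listed in the abstract, the contributions are as follows. First, the reduction is possible with Gaussian variance $C\log N$. Second, for the logit link it is impossible with variance $c\log N$. Third, binary panels can in turn be generated from Gaussian panels with constant variance. Fourth, under a stronger condition on the regressors, a Swamy-type test for a given group is valid whatever the strength of the factors. Fifth, when the regressors are common to all units, an additional group can be detected at nearly the signal strength needed in the linear model.

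Section 2 gives the model and Section 3 the transformation. Section 4 contains the asymptotic results, and Section 5 applies them to the group structure. Section 6 concludes. All proofs are in the Appendix.

## 2 Model

We observe $y_{it}$ and a nonrandom $p$-vector $x_{it}$ for $i=1,\dots,N$ and $t=1,\dots,T$. Unit $i$ belongs to an unknown group $g_i\in\{1,\dots,S\}$. In the model of Ando and Bai (2022), $y_{it}$ has density

$$\exp\{y\theta_{it}-b(\theta_{it})+c(y)\},\qquad \theta_{it}=x_{it}'b_i+f_{t,g_i}'\lambda_{i,g_i}.\tag{1}$$

It is convenient to stack the factors of all groups into one vector $f_t$, giving each unit zero loadings on the factors of the other groups. Global factors are included in $f_t$. So are the constant and any regressors common to all units, whose coefficients then become loadings. Thus

$$\theta_{it}=x_{it}'b_i+f_t'\lambda_i,\qquad f_t,\lambda_i\in\mathbb R^r,\tag{2}$$

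where $x_{it}$ contains only the remaining regressors, and $p=0$ is allowed. Write $X_i$, $F$ and $\Lambda$ for the matrices with rows $x_{it}'$, $f_t'$ and $\lambda_i'$. Put $\theta_i=X_ib_i+F\lambda_i$ and $\Theta=(\theta_{it})$.

**Example 1** The logit, binomial and Poisson models have the form (1).

**Example 2** Suppose only that $y_{it}\in[0,1]$ and $Ey_{it}=\mu(\theta_{it})$ for a known function $\mu$, which we call the link. This covers probit models and overdispersed rates.

The corresponding linear Gaussian model is

$$z_{it}=x_{it}'b_i+f_t'\lambda_i+\tau\varepsilon_{it},\qquad \varepsilon_{it}\ \text{i.i.d. } N(0,1).\tag{3}$$

Let $P_\Theta$ denote the law of $Y=(y_{it})$ and $G_{\Theta,\tau}$ that of $Z=(z_{it})$. A *transformation* $\mathsf K$ is a Markov kernel that may depend on the regressors and the link, but not on the unknown parameters. We seek $\mathsf K$ for which the total variation distance $\mathrm{TV}(\mathsf KP_\Theta,G_{\Theta,\tau})$ is small.

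## 3 The transformation

### 3.1 The basic device

Fix a unit, drop its index, and let $\hat\theta_t$ be a preliminary estimate. The Gaussian density is a power series in $\delta_t=\theta_t-\hat\theta_t$. If bounded unbiased estimators of the monomials in $\delta$ were available, we could substitute them into this series and sample from the result. However, a single binary observation provides no unbiased estimator of $\delta_t^2$.

The factor structure supplies a substitute. With estimated factors, $\theta_t$ is approximately a known linear combination of the indices at a few other dates. Take two such combinations, $L_1$ and $L_2$, that use disjoint dates and have errors at most $\rho$. Then $|(\theta_t-L_1)(\theta_t-L_2)|\le\rho^2$, so

$$\theta_t^2=\theta_t(L_1+L_2)-L_1L_2+O(\rho^2).\tag{4}$$

Every product on the right involves distinct, independent observations. Repeating this step removes the effect of the preliminary estimate to any fixed order. The use of such products is related to the higher-order corrections of Robins et al. (2008) and Bonhomme et al. (2026).

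The error in (4) is quadratic in $\rho$. It therefore suffices to have $\rho$ of order $(NT)^{-1/4}$. This is also the size below which a factor cannot be detected, so factors that escape estimation do no harm.

### 3.2 Algorithm

Step 1. Split the units and the periods at random into halves, which gives four quadrants. Select one quadrant.

Step 2. From the other three quadrants, obtain preliminary estimates of the factors and indices by convex quasi-likelihood fits and an eigendecomposition.

Step 3. Refine the factors a fixed number of times. Each round uses new units and second moments corrected by (4).

Step 4. Divide each row of the selected quadrant into blocks of bounded size. For each block, draw from the density (A.5). This produces Gaussian observations together with new binary observations.

Step 5. Replace the outcomes of the quadrant by the new binary observations, and repeat Steps 2–4 for the other quadrants.

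**Remark 1** No step searches over group memberships or maximizes a nonconcave likelihood. The new binary observations are needed because the Gaussian ones are too noisy for Step 3.

## 4 Asymptotic properties

### 4.1 Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_k$ for the $k$-th largest singular value. The projection onto a subspace $V$ is $P_V$, and $M_V=I-P_V$. The constants $p$, $r$, $K\ge1$, $\kappa\in(0,1]$ and $\zeta\ge1$ are fixed and known.

**Assumption A: Outcomes.** The $y_{it}$ are independent. Either they follow a known nondegenerate family (1) with natural parameter space $\mathbb R$, or they are as in Example 2 with $\mu\in C^\infty(\mathbb R)$ and $\mu'>0$.

**Assumption B: Factors, loadings and coefficients.** The representation (2) can be chosen so that $\Lambda'\Lambda=NI_r$ and $\|\lambda_i\|,\|f_t\|,\|b_i\|,\|x_{it}\|\le K$.

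**Assumption C: Leverage.** For each $i$, every vector $u$ in the column space of $(X_i,F)$ satisfies $\max_t|u_t|\le K\|u\|/\sqrt T$.

**Assumption D: Regressors.** If $p\ge1$, there are $T\times p$ matrices $U_i$, determined by the regressor array and with rows of norm at most $K$, such that

$$\sigma_p(U_i'X_i)\ge T/K,\qquad \Big\|\sum_{i}U_iU_i'\Big\|_{op}\le KNT^{1-\kappa}.$$

If $p=0$, we put $\kappa=1$.

**Assumption E: Dimensions.** $T\to\infty$ and $T\le N\le T^\zeta$.

Let $\mathcal M$ be the set of matrices $\Theta$ that satisfy Assumptions B and C.

**Remark 2** There is no lower bound on the singular values of $F$. Columns of $F$ may vanish, so $r$ is only an upper bound on the total number of factors. Assumption C holds, for a suitable $K$, if $(X_i,F)'(X_i,F)/T$ has eigenvalues bounded away from zero. It depends only on column spaces, so it continues to hold when factors are scaled down. In particular, two groups may have factors $F_1$ and $F_1+\delta F_2$ with $\delta$ arbitrarily small.

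Assumption D allows the regressors to depend on the factors and loadings. Suppose that $x_{it}$ is a bounded array plus independent, bounded, mean-zero noise with uniformly nonsingular variance. Taking $U_i$ to be this noise gives $\kappa=1$ with probability tending to one.

### 4.2 Asymptotic results

The first theorem is the main result.

**Theorem 1 : Reduction to the linear model.** *Under Assumptions A–E, there is a constant $C_*$, depending only on $p,r,K,\kappa,\zeta$ and the family or link, with the following property. For $\tau^2\ge C_*\log N$, there are transformations $\mathsf K$ such that*

$$\sup_{\Theta\in\mathcal M}\mathrm{TV}(\mathsf KP_\Theta,G_{\Theta,\tau})\to0.$$

*In Example 2, the convergence is also uniform over all outcome distributions with the stated means.*

Thus, for any loss with values in $[0,1]$, every risk function attainable in (3) is attainable from the nonlinear panel up to a uniform $o(1)$ term. The next theorem shows that the logarithm cannot be removed.

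**Theorem 2 : Necessity of the logarithm.** *Consider the logit model with $p=0$ and $r=1$, under Assumption E. If $0<\tau^2\le(\log T)/20$, then*

$$\inf_{\mathsf K}\sup_{\Theta\in\mathcal M}\mathrm{TV}(\mathsf KP_\Theta,G_{\Theta,\tau})\to1.$$

Since $\log T\ge\zeta^{-1}\log N$, the two theorems determine the order of the smallest attainable variance. No logarithm is needed in the opposite direction.

**Theorem 3 : Reduction from the linear model.** *Suppose that Assumptions A–E hold and the outcomes are binary. There are a constant $\tau_0>0$ and transformations $\mathsf K'$ such that*

$$\sup_{\Theta\in\mathcal M}\mathrm{TV}(\mathsf K'G_{\Theta,\tau_0},P_\Theta)\to0.$$

A binary panel therefore lies between two linear panels. Procedures transfer from the one with variance $C_*\log N$, and lower bounds transfer from the one with variance $\tau_0^2$.

### 4.3 Testing the homogeneity of the slope

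From now on, $Z$ is the output of Theorem 1 with $\tau^2=C_*\log N$. Let $p\ge1$, and let $\mathcal G$ be a given group. The null hypothesis is that $b_i$ is the same for all $i\in\mathcal G$.

For a subspace $V$ of dimension at most $r$, call unit $i$ *retained* if $\|P_VU_i\|^2\le T^{1-\kappa/2}$. For such units, put

$$W_i=(U_i'M_VX_i)^{-1}U_i'M_V,\qquad Q_i=I-X_iW_i.\tag{5}$$

Let $m=\lceil\zeta\rceil+2$ and $\tilde\tau^2=m\tau^2$. Form the $m$ panels $Z+\tilde\tau(E_k-\bar E)$, where $E_1,\dots,E_m$ are independent standard Gaussian matrices with average $\bar E$. Under (3), these panels are independent with law $G_{\Theta,\tilde\tau}$.

Start from $V=\{0\}$. For each of the first $m-1$ panels in turn, replace $V$ by the leading $r$-dimensional eigenspace of $\sum_iQ_i(z_iz_i'-\tilde\tau^2I)Q_i'$, where the sum is over retained units. On the last panel, compute $\hat b_i=W_iz_i$. Following Swamy (1970) and Pesaran and Yamagata (2008), define

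$$\hat\Xi=\frac{\min_b\sum_i(\hat b_i-b)'(\tilde\tau^2W_iW_i')^{-1}(\hat b_i-b)-(n-1)p}{\sqrt{2(n-1)p}},$$

where the sum is over the $n$ retained members of $\mathcal G$.

**Theorem 4 : Swamy-type test.** *Suppose that Assumptions A–E hold with $\kappa>1/2$, and that $|\mathcal G|\ge cN$ for a constant $c>0$.*

*(a) Under the null hypothesis, $\hat\Xi\to N(0,1)$ in distribution.*

*(b) Suppose that, for every $b$, at least $cN$ members of $\mathcal G$ satisfy $\|b_i-b\|\ge\delta_N$. If $\delta_NN^{1/4}T^{1/2}/\sqrt{\log N}\to\infty$, then $\hat\Xi\to\infty$ in probability.*

The same conclusions hold for an estimated group that equals $\mathcal G$ with probability tending to one. Compared with Theorem 5 of Ando and Bai (2022), this test needs neither $\sqrt N/T\to0$ nor strong factors, and it assumes no central limit theorem. It does need $N\ge T$ and Assumption D, and it does not test the coefficients of common regressors.

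## 5 Application to the group structure

Suppose that all regressors are common to the units, so that $p=0$. The vectors $\theta_i$ of group $j$ then lie in a subspace $V_j\subset\mathbb R^T$ of some dimension $k_j$. A single group of dimension $k$ implies $\operatorname{rank}\Theta\le k$, and a second group with a different factor space raises the rank.

For given $S$ and $k_1,\dots,k_S$, define the misfit of a partition by

$$\min\ \max_i\ \operatorname{dist}(\theta_i,V_{g_i}),\tag{6}$$

where the minimum is over labelings of the partition and subspaces of the stated dimensions. The true partition has misfit zero. Let the *margin* $\gamma$ be the smallest misfit of any other partition.

**Theorem 5 : Detection and recovery of groups.** *Suppose that Assumptions A–E hold with $p=0$.*

*(a) Fix $k<r$, and reject when $\sigma_{k+1}(Z)>\tau(\sqrt N+2\sqrt T)$. The rejection probability tends to zero if $\operatorname{rank}\Theta\le k$. It tends to one if $\sigma_{k+1}(\Theta)\ge3\tau(NT)^{1/4}$.*

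*(b) Let $S$ and $k_1,\dots,k_S$ be known. There are a constant $C$ and a rule that recovers the whole partition with probability tending to one whenever $\gamma\ge C\log N$.*

The order $(NT)^{1/4}$ is familiar from the linear model (Cai and Zhang (2018)). For $k=0$ and the logit link, no smaller order is detectable; see Remark 3 in the Appendix. By comparison, the consistency theory for the joint likelihood criterion of Chen and Li (2022) requires a singular value of larger order than $\sqrt N$. In (b), distances are Euclidean in $\mathbb R^T$, so the margin per period may be as small as $C\log N/\sqrt T$.

## 6 Concluding remarks

Under Assumptions A–E, a nonlinear link creates no statistical obstacle beyond a logarithmic factor in the noise variance. This remains true with weak factors, poorly separated groups and $N$ equal to any power of $T$.

The result concerns attainable rates. The constants in the construction are large, and we make no claim about efficiency or finite-sample performance. Theorem 2 shows that a reduction valid for all problems must lose a logarithm, although a particular problem may not. Dependent outcomes and growing numbers of groups or regressors are not covered.

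## Appendix

### A. Preliminaries

Put $\iota=\kappa/30$, $\Delta=T^{-2\iota}$ and $\epsilon_*=(NT)^{-1/4}$. Then $N^{-1/2}\le\epsilon_*\le T^{-1/2}$. Fix an integer $J\ge2$ with $2\iota(J+1)\ge\zeta+1$, so that $\Delta^{J+1}\le(NT)^{-1}$. Note that $|\theta_{it}|\le2K^2$. An $r\times r$ matrix is *regular* if its singular values lie in $[1/2,2]$. We write "w.h.p." for "with probability tending to one, uniformly over the model."

In the exponential family case, replace $y$ by $\psi(y)=1/(1+e^{-y})$. Its mean is smooth in $\theta$, with derivative $\operatorname{Cov}_\theta(\psi(y),y)>0$. Hence we may assume that $y_{it}\in[0,1]$.

We allow each quadrant to have its own known smooth link with positive derivative. Constants $C$ may depend on these links and on the constants in the assumptions.

Assign periods independently and uniformly to halves $\mathcal T_1,\mathcal T_2$, and units to halves $\mathcal I_1,\mathcal I_2$. Split each half of the units at random into a fixed number of batches, sufficient for Lemma 6. By Hoeffding's inequality and a union bound, the following hold w.h.p. Every batch has size $n\asymp N$ and satisfies $n^{-1}\sum\lambda_i\lambda_i'=I+o(1)$. For each half $\mathcal T$, each $i$ and each $u\in\operatorname{col}(X_i,F)$,

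$$|\mathcal T|\ge T/3,\qquad \max_{t\le T}|u_t|\le\frac{2K}{\sqrt T}\|u_{\mathcal T}\|,\qquad \sigma_p(U_{i,\mathcal T}'X_{i,\mathcal T})\ge\frac T{3K}.\tag{A.1}$$

For the middle inequality, apply Hoeffding's inequality to the Gram matrix of an orthonormal basis, whose rows have norm at most $K/\sqrt T$. We condition on such a split and take $\mathcal I_2\times\mathcal T_2$ as the selected quadrant.

We use three standard bounds, which follow from Hoeffding's and Bernstein's inequalities on nets of spheres (Vershynin (2018), Chapters 2 and 4). Let $E$ have $n\asymp N$ independent, centered, $C$-sub-Gaussian rows $e_i'$ of length at most $T$. Let $A$ be a fixed matrix with at most $T$ columns. Let $D_i$ be symmetric, with $\|D_i\|_{op}\le C$ and with the pairs $(e_i,D_i)$ independent. Put $\Omega=n^{-1}\sum_i(e_ie_i'-D_i)$. Then w.h.p.

$$\|E\|_{op}\le C\sqrt N,\qquad\|A'E\|_{op}\le C\sqrt T\|A\|_{op},\qquad\|\Omega-\mathbb E\Omega\|_{op}\le C\sqrt{T/N}.\tag{A.2}$$

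### B. Estimation within blocks

**Lemma 1** *Let $\mathcal B$ be a set of at most $K_1$ cells of one quadrant, containing disjoint subsets $A_1,\dots,A_{J+2}$. Let numbers $|\hat\theta_t|\le2K^2$ and weights $|w^j_{ts}|\le3K$ be given. Put $\delta=\theta-\hat\theta$ and*

$$\rho_{\mathcal B}=\max_{t\in\mathcal B,\,j}\Big|\theta_t-\sum_{s\in A_j}w^j_{ts}\theta_s\Big|.$$

*For each multi-index $\mathbf k$ with $1\le|\mathbf k|\le J$, there is a statistic $h_{\mathbf k}$ of $(y_t)_{t\in\mathcal B}$, not depending on $\theta$, such that*

$$|h_{\mathbf k}|\le C_1,\qquad|\mathbb Eh_{\mathbf k}-\delta^{\mathbf k}|\le C_1(\rho_{\mathcal B}^2+\|\delta\|_\infty^{J+1}).$$

*The constant $C_1$ depends only on $K$, $K_1$, $J$ and the link of that quadrant.*

*Proof.* Call a quantity *estimable* if some bounded statistic has it as its mean, up to an error $O(\rho_{\mathcal B}^2+\|\delta\|_\infty^{J+1})$. Linear combinations of boundedly many estimable quantities, with known bounded coefficients, are estimable.

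Put $v_t=\{y_t-\mu(\hat\theta_t)\}/\mu'(\hat\theta_t)$ and $a_t=\mathbb Ev_t$. Taylor's theorem for $\mu^{-1}$ gives

$$\delta_t=\pi_t(a_t)+O(|\delta_t|^{J+1}),$$

where $\pi_t(a)=a+O(a^2)$ is a known polynomial of degree at most $J$ with bounded coefficients. It therefore suffices to show that monomials in $a$ are estimable.

Introduce the known numbers $c_{tj}=\hat\theta_t-\sum_{s\in A_j}w^j_{ts}\hat\theta_s$ as further variables, and define

$$q_{tj}=\pi_t(a_t)-\sum_{s\in A_j}w^j_{ts}\pi_s(a_s)+c_{tj}.$$

Then $q_{tj}=O(\rho_{\mathcal B}+\|\delta\|_\infty^{J+1})$. All the variables $a_t,c_{tj}$ are bounded and are $O(\|\delta\|_\infty+\rho_{\mathcal B})$. Monomials in $(a,c)$ of degree greater than $J$ are thus estimable by zero.

Define the *excess* of a monomial as $\sum_t(k_t-1)_+$, where $k_t$ is the exponent of $a_t$. A monomial of excess zero is estimated without bias by replacing each $a_t$ with $v_t$, because the outcomes are independent.

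For the remaining monomials, use downward induction on the degree and, within each degree, upward induction on the excess. Consider $a_t^2M$, of degree at most $J$. Two of the sets, say $A_j$ and $A_{j'}$, contain no index of an $a$-variable in this monomial. The product $Mq_{tj}q_{tj'}$ is estimable by zero. It equals

$$M\Big(a_t-\sum_{s\in A_j}w^j_{ts}a_s+c_{tj}\Big)\Big(a_t-\sum_{s\in A_{j'}}w^{j'}_{ts}a_s+c_{tj'}\Big)$$

plus monomials of higher degree. Apart from $a_t^2M$, each monomial in the display has smaller excess. Hence $a_t^2M$ is estimable. The number of steps depends only on $J$ and $K_1$. ∎

**Lemma 2** *Suppose that $\hat f_t=H'f_t+d_t$ for $t\in\mathcal T_2$, where $H$ is regular. From $X_i$ and $\hat F$ one can partition $\mathcal T_2$ into blocks, with subsets and weights as in Lemma 1, such that*

$$\rho_{\mathcal B}\le C\Big(\max_{t\in\mathcal B}\|d_t\|+\bar d\Big),\qquad\bar d^{\,2}=T^{-1}\sum_t\|d_t\|^2.$$

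*The size bound $K_1$ depends only on $K,p,r,J$. In particular, $\sum_{\mathcal B}\rho_{\mathcal B}^4\le C\sum_t\|d_t\|^4$.*

*Proof.* Put $\varphi_t=(x_{it}',f_t'H)'$ and $\hat\varphi_t=(x_{it}',\hat f_t')'$. Suppose that at most $T/(8K^2)$ dates have been removed from $\mathcal T_2$, leaving $\mathcal R$. By (A.1), every $u\in\operatorname{col}(X_i,F)$ has $\|u_{\mathcal R}\|^2\ge\|u_{\mathcal T_2}\|^2/2$. Hence $|u_t|\le3K\|u_{\mathcal R}\|/\sqrt T$ for all $t$.

By duality, $\varphi_t=\sum_{s\in\mathcal R}\beta_s\varphi_s$ for some $\beta$ with $\|\beta\|\le3K/\sqrt T$. Therefore

$$\sum_s|\beta_s|\le3K,\qquad\Big\|\hat\varphi_t-\sum_s\beta_s\hat\varphi_s\Big\|\le\|d_t\|+3K\bar d.$$

Among $\{\hat\varphi_s:s\in\mathcal R\}$, choose a basis of their span with maximal volume. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Enlarge its index set to a set $A\subset\mathcal R$ of size $p+r$.

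For each $t\in\mathcal T_2$, choose weights $|w_{ts}|\le3K$ that minimize $\|\hat\varphi_t-\sum_{s\in A}w_{ts}\hat\varphi_s\|$. The minimum is at most $\|d_t\|+3K\bar d$. Since $\theta_{it}=\varphi_t'(b_i',(H^{-1}\lambda_i)')'$ with a bounded coefficient vector,

$$\Big|\theta_{it}-\sum_{s\in A}w_{ts}\theta_{is}\Big|\le C\Big(\|d_t\|+\max_{s\in A}\|d_s\|+\bar d\Big).$$

Remove $A$ and repeat, obtaining $\lfloor T/\{8K^2(p+r)\}\rfloor$ disjoint sets. Put $J+2$ of them in each block, and distribute the remaining dates evenly. The last assertion follows from Jensen's inequality. ∎

### C. Estimation of factors of arbitrary strength

**Lemma 3** *Restrict $F$ to a half of the periods, or use all periods, and let $\epsilon\ge\epsilon_*$. Take two sets of units, each of size $n\asymp N$ and with $n^{-1}\sum\lambda_i\lambda_i'=I+o(1)$. Suppose that we observe independent pairs $(s_i,D_i)$, where*

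$$s_i=m_i+e_i,\qquad m_i=F\lambda_i+\eta_i.$$

*Assume that $m_i$ is nonrandom with bounded entries, that $(e_i,D_i)$ is as in (A.2), and that in each set*

$$\max_tn^{-1}\sum_i\eta_{it}^2\le C\epsilon^2,\qquad\|\mathbb E(e_ie_i'-D_i)\|_{op}\le C\sqrt T\epsilon^2.$$

*Let $\hat S_1$ and $\hat S_2$ be the averages of $s_is_i'-D_i$ over the two sets.*

*(i) W.h.p., the leading $r$-dimensional eigenspace $V$ of $\hat S_1$ satisfies $\|M_VF\|\le C\sqrt T\epsilon$.*

*(ii) There is an estimator $\hat F$ with the following property. W.h.p. over the first set, there is a regular $H$ such that, conditionally on that set, $\mathbb E\|\hat f_t-H'f_t\|^q\le C_q\epsilon^q$ for all $t$ and all $q\ge2$.*

*If $e_i=0$ and $D_i=0$, the two sets may coincide, and $\max_t\|\hat f_t-H'f_t\|\le C\epsilon$.*

*Proof.* (i) Stack the vectors of the first set as rows of $M$, $\eta$, $E$ and $\Lambda$. Put $\Sigma=\Lambda'\Lambda/n$ and $\tilde F=(M+E)'\Lambda\Sigma^{-1/2}/n$. By (A.2),

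$$\|\tilde F-F\Sigma^{1/2}\|\le C(\sqrt T\epsilon+\sqrt{T/N})\le C\sqrt T\epsilon.$$

With $P$ the projection onto $\operatorname{col}(\Lambda)$,

$$\hat S_1-\tilde F\tilde F'=n^{-1}(\eta+E)'(I-P)(\eta+E)-n^{-1}\sum_iD_i.$$

By (A.2), the operator norm of this matrix is w.h.p. at most

$$C\big(T\epsilon^2+T\epsilon/\sqrt N+T/N+\sqrt{T/N}+\sqrt T\epsilon^2\big)\le CT\epsilon^2.$$

Let $(\ell_j,v_j)$, $j\le r$, be the leading eigenpairs of $\hat S_1$, and let $G$ have columns $(\ell_j)_+^{1/2}v_j$. Weyl's inequality gives $\|GG'-\tilde F\tilde F'\|_{op}\le CT\epsilon^2$.

For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_*$ (Powers and Størmer (1970)). Take $A=GG'$ and $B=\tilde F\tilde F'$, which have rank at most $r$. Minimizing over orthogonal $O$,

$$\min_O\|G-\tilde FO\|^2=\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_*\le\|A^{1/2}-B^{1/2}\|^2\le CT\epsilon^2.$$

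Thus there is a matrix $H_1=\Sigma^{1/2}O$ with

$$\|G-FH_1\|\le C\sqrt T\epsilon,\qquad H_1H_1'=I+o(1).\tag{A.3}$$

This proves (i).

(ii) For a large constant $L$, let $\Pi$ be the diagonal matrix that selects the indices with $\ell_j\ge L^2T\epsilon^2$. Let $R$ have columns $\ell_j^{-1/2}v_j$ at these indices and zero columns elsewhere. Define $\hat F=\hat S_2R$.

We have $\|R\|_{op}\le(L\sqrt T\epsilon)^{-1}$ and $G'R=\Pi$. By (A.3), $F'R=H_1\Pi+O(1/L)+o(1)$.

Now let $M,\eta,\Lambda$ refer to the second set, and put $H_2=\Lambda'MR/n$. Then

$$H_2=H_1\Pi+O(1/L)+o(1),\qquad\|MR\|\le C\sqrt n.$$

The conditional mean of $\hat F$ is

$$FH_2+n^{-1}\eta'MR+n^{-1}\sum_i\mathbb E(e_ie_i'-D_i)R.$$

Every row of the last two terms is $O(\epsilon)$.

Put $H=H_2+H_1(I-\Pi)$, which is regular for large $L$. By (A.3) and the definition of $\Pi$, $\|FH_1(I-\Pi)\|\le C\sqrt T\epsilon$. By (A.1), every row of $FH_1(I-\Pi)$ is therefore $O(\epsilon)$. Hence $\|\mathbb E\hat f_t-H'f_t\|\le C\epsilon$.

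Finally, $\hat f_t-\mathbb E\hat f_t$ is an average of independent centered terms. The $i$-th term has $L^q$ norm at most $C_q(\|R\|+\|R'm_i\|)$. The Marcinkiewicz–Zygmund inequality bounds the $L^q$ norm of the average by

$$C_qN^{-1/2}\{1+(\sqrt T\epsilon)^{-1}\}\le C_q\epsilon.$$

If $e_i=0$ and $D_i=0$, the argument is deterministic and uses no independence. ∎

**Lemma 4** *Apply (5) on a half of the periods, or on all periods. All but $o(N)$ units are retained. For retained units, the singular values of $W_i$ are of order $T^{-1/2}$, and $Q_i$ is bounded as an operator on both $\ell_2$ and $\ell_\infty$. Moreover,*

$$Q_i\theta_i=F\lambda_i-X_iW_iF\lambda_i,\qquad\sum_i\|W_iF\lambda_i\|^2\le CNT^{-1-\kappa}\|M_VF\|^2.$$

*Proof.* Assumption D gives $\sum_i\|P_VU_i\|^2\le rKNT^{1-\kappa}$, so at most $rKNT^{-\kappa/2}$ units are discarded. For the others, $U_i'P_VX_i=o(T)$, and hence $\sigma_p(U_i'M_VX_i)\ge T/C$. Thus $\|W_i\|_{op}\le C/\sqrt T$. The identity $W_iX_i=I$ gives the lower bound on the singular values. The claims about $Q_i$ follow because $x_{it}$ is bounded. Finally, $\|W_iF\lambda_i\|\le CT^{-1}\|U_i'M_VF\|$, and Assumption D bounds the sum of squares. ∎

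If $p=0$, we take $Q_i=I$ and retain all units.

**Lemma 5** *Use all outcomes of one batch of $\mathcal I_1$, and the $\mathcal T_1$ outcomes of the other units. From these one can construct $\hat F^{(0)}$, and estimates $|\hat\theta_{it}|\le2K^2$ for all units outside that batch, such that w.h.p.*

$$\max_t\|\hat f^{(0)}_t-H'f_t\|\le\Delta\ \text{ for some regular }H,\qquad\max_{i,t}|\hat\theta_{it}-\theta_{it}|\le\Delta.$$

*Proof.* Let $\Psi'=\mu$ and $e=y-\mathbb Ey$. Suppose that $\tilde\theta$ minimizes $\sum\{\Psi(\tilde\theta)-y\tilde\theta\}$ over a set of arrays with bounded entries. Since $\Psi''$ is bounded above and below on compact sets, every $\theta^0$ in the set satisfies

$$\|\tilde\theta-\theta\|^2\le C\|\theta^0-\theta\|^2+C|\langle e,\tilde\theta-\theta^0\rangle|.\tag{A.4}$$

*A joint fit.* On the batch and $\mathcal T_1$, minimize over arrays $x_{it}'\tilde b_i+\tilde\Gamma_{it}$ subject to

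$$\|\tilde b_i\|\le K,\qquad|\tilde\Gamma_{it}|\le K^2,\qquad\|\tilde\Gamma\|_*\le K^2\sqrt{NT}.$$

This relaxation follows Davenport et al. (2014). The truth, with $\Gamma=\Lambda F'$, is feasible. W.h.p., $\|e\|_{op}\le C\sqrt N$ and $\max_i\|X_i'e_i\|\le C\sqrt{T\log N}$. Hence (A.4) gives $\|\tilde\Theta-\Theta\|^2\le CN\sqrt{T\log N}$.

Let $B=\tilde\Gamma-\Gamma$, with rows $B_i'$. For suitable unit vectors $c_i$, Assumption D and the duality of the nuclear and operator norms give

$$\sum_i\|U_i'B_i\|=\sum_iB_i'U_ic_i\le\|B\|_*(KNT^{1-\kappa})^{1/2}\le CNT^{1-\kappa/2}.$$

By (A.1), $T\|\tilde b_i-b_i\|\le C\|U_i'(\tilde\theta_i-\theta_i)\|+C\|U_i'B_i\|$. The average of $\|\tilde b_i-b_i\|$ is therefore $O(T^{-\kappa/5})$. These differences are bounded, so their root mean square is $O(T^{-3\iota})$. The same then holds for the entries of $B$.

*Fits by period.* Let $t\in\mathcal T_2$. By (A.1), $f_t=\sum_{s\in\mathcal T_1}\beta^0_sf_s$ with $\|\beta^0\|\le2K/\sqrt T$. Fit column $t$ over the vectors $(x_{it}'\tilde b_i)_i+\tilde\Gamma\beta$ with $\|\beta\|\le2K/\sqrt T$.

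The choice $\beta^0$ has root mean square error $O(T^{-3\iota})$. Column $t$ is independent of $\tilde\Gamma$. By Hoeffding's inequality, the last term of (A.4) is w.h.p. at most $C\sqrt{N\log N}$ for all $t$. We thus estimate every column of $\Gamma$ in $\mathcal T_2$ with root mean square error $O(T^{-3\iota})$.

Exchange the halves to estimate the other columns. The deterministic case of Lemma 3 now gives $\hat F^{(0)}$, with row errors $O(T^{-3\iota})$.

*Fits by unit.* For each other unit, fit its $\mathcal T_1$ outcomes over the indices $(x_{it}',\hat f_t^{(0)\prime})\beta$ with $\|\beta\|\le3K$. The choice $\beta=(b_i',(H^{-1}\lambda_i)')'$ has error $O(T^{-3\iota})$. By (A.4) and Hoeffding's inequality, w.h.p. every fit has root mean square error $O(T^{-3\iota})$ on $\mathcal T_1$.

Over all periods, the error of the fit is entrywise within $O(T^{-3\iota})$ of a vector in $\operatorname{col}(X_i,F)$. So (A.1) bounds every entry of the error by $CT^{-3\iota}\le\Delta$. Finally, truncate the fitted values to $[-2K^2,2K^2]$. ∎

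**Lemma 6** *From the data outside $\mathcal I_2\times\mathcal T_2$ one can construct $\hat F$ with the following property. There are an event $\mathcal A$, determined by those data and holding w.h.p., and a regular $H$ such that*

$$\mathbb E\Big[1_{\mathcal A}\sum_{t\in\mathcal T_2}\|\hat f_t-H'f_t\|^4\Big]\le C/N.$$

*Proof.* Condition on the data used in Lemma 5, and work on $\mathcal T_2$. Suppose that the current estimate has row errors at most $\rho\in[\epsilon_*,\Delta]$, relative to some regular matrix. Initially $\rho=\Delta$. Put $\epsilon=\max(\rho T^{-2\iota},\epsilon_*)$, and take two unused batches of $\mathcal I_1$.

For each of their units, apply Lemmas 2 and 1. Write $h_t$ and $h_{st}$ for the estimators of $\delta_t$ and $\delta_s\delta_t$. Let $\tilde y_{it}=\hat\theta_{it}+h_t$. Let $\hat C_i$ be block diagonal, with entries $h_sh_t-h_{st}$ inside the blocks. Since $\Delta^{J+1}\le\rho^2$ and the blocks have bounded size,

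$$\|\mathbb E\tilde y_i-\theta_i\|_\infty\le C\rho^2,\qquad\|\mathbb E\hat C_i-\operatorname{Cov}(\tilde y_i)\|_{op}\le C\rho^2.$$

The vector $\tilde y_i-\mathbb E\tilde y_i$ consists of independent bounded blocks, so it is $C$-sub-Gaussian.

Let $V$ be the column space of the current estimate, so that $\|M_VF\|\le C\sqrt T\rho$. For retained units, put $s_i=Q_i\tilde y_i$ and $D_i=Q_i\hat C_iQ_i'$. By Lemma 4, $\eta_i=\mathbb Es_i-F\lambda_i$ satisfies

$$\max_tn^{-1}\sum_i\eta_{it}^2\le C(\rho^4+T^{-\kappa}\rho^2)\le C\epsilon^2.$$

Also $\rho^2\le T^{4\iota}\epsilon^2\le\sqrt T\epsilon^2$. Discarding $o(N)$ units changes the second moments of the loadings by $o(1)$. Hence Lemma 3(ii) applies.

If $\epsilon=\epsilon_*$, take $q=4$ and stop, since $T\epsilon_*^4=1/N$. Otherwise, Markov's inequality with large $q$ shows that w.h.p. all new row errors are at most $\epsilon T^\iota=\rho T^{-\iota}$. Repeat with this value of $\rho$. The number of rounds is bounded in terms of $\zeta$ and $\iota$. ∎

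### D. Proof of Theorem 1

It suffices to treat $\tau^2=C_*\log N$, because independent noise can be added afterwards.

*One block.* Condition on the data outside the selected quadrant. Use the estimates $\hat\theta$ of Lemma 5, and the blocks obtained from Lemmas 6 and 2.

For a small constant $\alpha>0$, let $q_\delta$ be the joint density on a block $\mathcal B$ of independent variables

$$z_t\sim N(\hat\theta_t+\delta_t,\tau^2),\qquad y^*_t\sim\operatorname{Bernoulli}\{1/2+\alpha(\hat\theta_t+\delta_t)\}.$$

Put $\xi_t=(z_t-\hat\theta_t)/\tau$ and $\hat p_t=1/2+\alpha\hat\theta_t$. Then

$$\frac{q_\delta}{q_0}=\prod_{t\in\mathcal B}\exp\Big(\frac{\delta_t\xi_t}\tau-\frac{\delta_t^2}{2\tau^2}\Big)\Big(1+\alpha\delta_t\frac{y_t^*-\hat p_t}{\hat p_t(1-\hat p_t)}\Big).$$

For $\|\delta\|_\infty\le1$, every $\delta$-derivative of this ratio of order $1,\dots,J+1$ has $L^4(q_0)$ norm at most $C(\alpha+1/\tau)$. Hence

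$$\frac{q_\delta}{q_0}=1+\sum_{1\le|\mathbf k|\le J}\delta^{\mathbf k}L_{\mathbf k}+O_{L^2(q_0)}(\|\delta\|_\infty^{J+1}),$$

where each $L_{\mathbf k}$ has mean zero under $q_0$ and satisfies the same $L^4$ bound.

On the event $\mathcal E=\{\max_t|\xi_t|\le c_1\tau\}$, with $c_1\le1$, we have $|L_{\mathbf k}|\le C(c_1+\alpha+1/\tau)$. Put $\bar L_{\mathbf k}=L_{\mathbf k}1_{\mathcal E}-\mathbb E_{q_0}[L_{\mathbf k}1_{\mathcal E}]$. Choose $c_1$ and $\alpha_0$ so small that $C_1\sum_{\mathbf k}|\bar L_{\mathbf k}|\le1/2$ for $\alpha\le\alpha_0$ and large $N$. Then

$$q_0(z,y^*)\Big\{1+\sum_{1\le|\mathbf k|\le J}h_{\mathbf k}(y)\bar L_{\mathbf k}(z,y^*)\Big\}\tag{A.5}$$

is a probability density for every $y$. Draw the output from it, independently across blocks.

The constants $c_1$ and $\alpha_0$ do not depend on the links of the other quadrants. Set $C_*=12/c_1^2$.

Let $\tilde q$ be the average of (A.5) over $y$, and let $\delta=\theta-\hat\theta$. We have $\tilde q\ge q_0/2$ and

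$$\|\bar L_{\mathbf k}-L_{\mathbf k}\|^2_{L^2(q_0)}\le Cq_0(\mathcal E^c)^{1/2}\le Ce^{-c_1^2\tau^2/4}=CN^{-3}.$$

On the event of Lemma 5, Lemma 1 therefore gives

$$\mathrm{KL}(q_\delta\,\|\,\tilde q)\le\int\frac{(q_\delta-\tilde q)^2}{\tilde q}\le C\big\{(\alpha+1/\tau)^2\rho_{\mathcal B}^4+\Delta^{2J+2}+N^{-3}\big\}.$$

*One quadrant.* The blocks use disjoint outcomes, so these divergences add. By Lemmas 2 and 6, the sum of $\rho_{\mathcal B}^4$ over all units and blocks has bounded expectation on $\mathcal A$. The other terms sum to $o(1)$.

By Pinsker's and Jensen's inequalities, the expected total variation distance between the conditional law of the output and its target is at most

$$C_2\alpha+o(1).\tag{A.6}$$

Here $C_2$ may depend on the links of all four quadrants, but not on $\alpha$.

The target consists of independent $N(\theta_{it},\tau^2)$ and $\operatorname{Bernoulli}(1/2+\alpha\theta_{it})$ variables. It does not depend on the conditioning data. Thus, up to the error (A.6), the output is also independent of the other quadrants.

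*The whole panel.* Store the Gaussian output, and replace the outcomes of the quadrant by $y^*$. Up to the error (A.6), we again have a panel of independent outcomes with index $\Theta$, independent of the stored output. The converted quadrant now has link $1/2+\alpha\theta$, which is smooth and increasing. The argument can therefore be repeated.

Fix $\varepsilon>0$. At stage $j=1,\dots,4$, choose $\alpha_j\le\min(\alpha_0,\varepsilon/C_2)$, where $C_2$ depends on $\alpha_1,\dots,\alpha_{j-1}$. The quadrant being converted always has the original link, so $C_*$ is the same at each stage and for each $\varepsilon$.

Markov kernels do not increase total variation distance. By the triangle inequality, the stored panel is within $4\varepsilon+o(1)$ of $G_{\Theta,\tau}$, uniformly over the model. Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. ∎

### E. Proofs of Theorems 2 and 3

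*Proof of Theorem 2.* Since noise can be added, take $\tau^2=(\log T)/20$. Put

$$n=NT,\qquad q=T^{-1/4},\qquad k=qn,\qquad h=q/\sqrt N,$$

so that $kh^2=T^{1/4}$. Let $\Theta=2h\,uv'$, where $u$ and $v$ are independent vectors of uniform random signs. These matrices belong to $\mathcal M$ for large $T$.

Consider the task of reporting a matrix $D\in\{-1,0,1\}^{N\times T}$ with at most $k$ nonzero entries such that

$$\|D\|_{op}\le C_0\sqrt N,\qquad u'Dv\ge2kh,$$

where $C_0$ is a large constant. We show that this task can be completed w.h.p. from $Z$, but only with vanishing probability from $Y$. The theorem follows.

For Gaussian data, define $x$ by $1-\Phi(x)=q/4$, so that $x/\tau\to\sqrt{10}$. Let $D_{it}=\operatorname{sign}(z_{it})1\{|z_{it}|>\tau x\}$. Each entry is nonzero with probability $(1/2+o(1))q$, and

$$\mathbb E[u_iv_tD_{it}\mid u,v]=\int_{x-2h/\tau}^{x+2h/\tau}\phi(s)\,ds=(\sqrt{10}+o(1))qh.$$

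The conditional variance of $u'Dv$ is at most $k=o(k^2h^2)$. Chebyshev's inequality and (A.2) show that all three requirements hold w.h.p.

For binary data, code the outcomes as $\pm1$. By (A.2), $\|Y\|_{op}\le C_0\sqrt N$ w.h.p. The likelihood ratio with respect to uniform signs is $\exp(hu'Yv)/(\cosh h)^n$.

For a fixed matrix $A$ with $\|A\|_{op}^2\le1/2$ and a standard Gaussian vector $g$,

$$\mathbb Ee^{u'Av}\le\mathbb Ee^{\|Av\|^2/2}=\mathbb Ee^{g'Av}\le\det(I-AA')^{-1/2}\le\exp\{\tfrac12\|A\|^2(1+\|A\|_{op}^2)\}.\tag{A.7}$$

Apply this to $A=h(Y+D)$, where $D$ satisfies the sparsity and norm requirements and $\|Y\|_{op}\le C_0\sqrt N$. Then $\|A\|^2\le h^2(n+3k)$ and $\|A\|_{op}^2\le4C_0^2q^2$.

When $Y$ consists of uniform signs, $(Y,D)$ is independent of $(u,v)$ for any randomized rule. A change of measure and the inequality $1\{u'Dv\ge2kh\}\le\exp(hu'Dv-2kh^2)$ bound the success probability by

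$$o(1)+\exp\{\tfrac12h^2(n+3k)(1+4C_0^2q^2)-n\log\cosh h-2kh^2\}.$$

The exponent is $-kh^2\{1/2-O(q)\}$, which tends to $-\infty$. ∎

**Remark 3** Keep the same prior but let $h$ be arbitrary. The second moment of the averaged likelihood ratio is at most $\mathbb E\exp(h^2u'\mathbf 1\mathbf 1'v)$. By (A.7), this tends to one if $h^4NT\to0$. Thus no test can uniformly detect a factor with singular value $o((NT)^{1/4})$.

*Proof of Theorem 3.* Convert the quadrants one at a time. Each of the other quadrants is either already binary or supplies the outcomes $1\{z_{it}>0\}$, whose link is $\Phi(\theta/\tau_0)$. Lemma 5 thus gives estimates that are independent of the selected quadrant and have errors at most $\Delta$ w.h.p.

Let $\bar\mu$ be a smooth function with bounded derivatives and values in some interval $[c,1-c]$, $c>0$, that equals $\mu$ near $[-2K^2,2K^2]$. For $0\le j\le J$, let $\chi_j$ be smooth and compactly supported, with $\chi_j(s)=s^j/j!$ near zero. For each cell, put

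$$g(z)=\bar\mu(z)+\sum_{j=0}^Jc_j\chi_j(z-\hat\theta).$$

Require that $\theta\mapsto\mathbb Eg(\theta+\tau_0\varepsilon)$ and $\mu$ have the same derivatives of orders $0,\dots,J$ at $\hat\theta$. This is a linear system for $(c_j)$, with matrix $I+O(\tau_0)$ and right-hand side $O(\tau_0)$, uniformly in $\hat\theta$. For small fixed $\tau_0$, its solution gives $c/2\le g\le1-c/2$.

Draw a Bernoulli variable with probability $g(z_{it})$. Its mean is $\mu(\theta_{it})+O(\Delta^{J+1})$. The divergence from the target, summed over the quadrant, is $O(NT\Delta^{2J+2})=o(1)$. Combine the four stages as in Section D. ∎

### F. Proofs of Theorems 4 and 5

By Theorem 1, we may assume that $Z$ has law $G_{\Theta,\tau}$ exactly.

*Proof of Theorem 4.* Suppose that $\|M_VF\|\le C\sqrt T\rho$, which holds initially with $\rho=1$. Apply Lemmas 4 and 3(i) with $s_i=Q_iz_i/\tilde\tau$, $D_i=Q_iQ_i'$ and factor matrix $F/\tilde\tau$. W.h.p., the next subspace satisfies the same bound with $\max(T^{-\kappa/2}\rho,\tau\epsilon_*)$ in place of $\rho$. After $m-1\ge\zeta+1$ rounds,

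$$\|M_VF\|\le C\sqrt T\tau\epsilon_*.$$

Given this subspace, the $\hat b_i$ are independent, with laws $N(b_i+W_iF\lambda_i,\tilde\tau^2W_iW_i')$. The minimum in $\hat\Xi$ is therefore noncentral chi-square with $(n-1)p$ degrees of freedom, where $n\asymp N$.

Under the null hypothesis, Lemma 4 bounds the noncentrality by

$$\frac{CT}{\tau^2}\sum_i\|W_iF\lambda_i\|^2\le C\sqrt N\,T^{1/2-\kappa}=o(\sqrt N).$$

This proves (a).

In (b), only $o(N)$ units are discarded. The noncentrality is thus at least $NT\delta_N^2/(C\tau^2)-o(\sqrt N)$, which is of larger order than $\sqrt N$. ∎

*Proof of Theorem 5.* (a) Write $Z=\Theta+\tau E$. W.h.p., $\|E\|_{op}\le\sqrt N+2\sqrt T$ (Vershynin (2018), Section 7.3). Weyl's inequality gives the first claim.

For the second, let $v$ range over unit vectors in the leading $(k+1)$-dimensional right singular space of $\Theta$. Since this dimension is fixed, uniformly in $v$,

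$$\|Zv\|^2\ge\|\Theta v\|^2-O_p(\tau)\|\Theta v\|+\tau^2\{N-O_p(\sqrt N)\}\ge\tau^2\{N+(9-o_p(1))\sqrt{NT}\}.$$

The squared critical value is at most $\tau^2(N+8\sqrt{NT})$.

(b) Split $Z$ into two independent panels as in Section 4.3. Lemma 3(i), applied to the first, gives a subspace with $\|M_VF\|\le C\sqrt T\tau\epsilon_*\le C\tau$. Project the rows of the second onto $V$ to obtain $\check\theta_i$. A Gaussian tail bound gives, w.h.p.,

$$\max_i\|\check\theta_i-\theta_i\|\le C\tau\sqrt{\log N}\le C'\log N.$$

Choose the partition that minimizes (6) with $\check\theta_i$ in place of $\theta_i$. Every misfit changes by at most $C'\log N$. The true partition is therefore the unique minimizer when $\gamma>2C'\log N$. ∎
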